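# Certification of the Frobenius Form in Essentially Optimal Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Frobenius normal form of every $n\times n$ integer matrix $A$ has a non-interactive certificate whose size and Monte Carlo verification cost are both $(n^2\log\|A\|)^{1+o(1)}$. Soundness is unconditional. For matrices with small entries, earlier certificates with this verification cost occupy cubic space, or require interaction or a cryptographic hypothesis. The analogous result holds for matrices over $\mathbb K[X]$.

The certificate consists of local Smith multipliers in a compressed form, and the verifier checks a truncated matrix product. Over $\mathbb K[X]$, it is computed in expected polynomial time from the irreducible factors of the characteristic polynomial. Over $\mathbb Z$, we prove that it exists but do not give a polynomial-time algorithm to find it.

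**Keywords.** Certification; Frobenius form; Smith form; integer matrix; polynomial matrix; truncated product.

## 1 Introduction

**Context.** Let $\mathsf R$ be either $\mathbb Z$ or $\mathbb K[X]$ for a field $\mathbb K$, and let $\mathsf F$ be its field of fractions. The *invariant factors* of $A\in\mathsf R^{n\times n}$ are the monic diagonal entries $\sigma_1\mid\cdots\mid\sigma_n$ of the Smith form of $YI-A$ over $\mathsf F[Y]$. Giving them amounts to giving the Frobenius form of $A$. They determine its similarity class, and hence its minimal polynomial, characteristic polynomial and Jordan structure.

Giorgi and Neiger [8] gave a non-interactive certificate for minimal approximant bases which is verified, for most instances, in time linear in the input size. They single out certificates of this kind as a main goal in linear algebra, and suggest seeking them for other polynomial matrix computations. We consider the following case:

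> *Can the invariant factors of $A$ be certified by one message, whose size and verification time are essentially the size of $A$?*

Three approaches were available.

- Without a certificate, the verifier can recompute the Frobenius form modulo a random prime [7]. This takes about $n^\omega$ operations, where $\omega\le 9/4$ is the exponent of matrix multiplication [14, 1].
- Kaltofen, Nehring and Saunders [11] obtain essentially optimal certificates for the rank and determinant of an integer matrix. For the Frobenius form, their verifier samples one modular similarity from a table of cubic size.
- Dumas and Kaltofen [4] reach essentially optimal size and time by letting the prover answer a random challenge. They remove the interaction under cryptographic assumptions, and describe the removal of such assumptions as a fundamental open problem.

Interactive protocols for many polynomial matrix problems are given in [13]; see also the survey [3].

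Algorithms that reduce to matrix products also yield certificates, by checking each product with Freivalds' test [5, 11]. Fast determinant algorithms, such as [12] and Villard's recent algorithm over rings [17], may thus be used for the characteristic polynomial. That polynomial does not settle our question. A nilpotent matrix has characteristic polynomial $Y^n$, yet it may have $\Theta(\sqrt n)$ different Jordan block sizes, each corresponding to a separate rank condition. A prime chosen by the prover does not settle it either, as $\left[\begin{smallmatrix}0&p\\0&0\end{smallmatrix}\right]$ shows.

**Heights and sizes.** For $g\in\mathsf R[Y]$, $\deg g$ is the degree in $Y$. The *height* $\operatorname{ht}(g)$ is $\log_2\|g\|_1$ if $\mathsf R=\mathbb Z$, and $\deg_X g$ if $\mathsf R=\mathbb K[X]$. The height of a product is at most the sum of the heights. The height of a sum of $k$ terms exceeds their largest height by at most $\log_2k$.

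A matrix has *type* $(d,\eta)$ if its entries have degree at most $d$ and height at most $\eta$. For $d,\eta\ge1$, each entry then has size $O(d\eta)$, counted in bits or in elements of $\mathbb K$.

Throughout, $h\ge\log_2(2n)$ is an integer bounding the height of $A$. The usual bound on eigenvalues shows that a monic factor $f$ of the characteristic polynomial lies in $\mathsf R[Y]$ and has $\operatorname{ht}(f)\le2h\deg f$. We set
$$\Lambda=2^{c\sqrt{\log_2(2n)}}$$
for a sufficiently large absolute constant $c$. We write $x\lesssim y$ for $x\le\Lambda^{O(1)}y$, which absorbs powers of $\log n$. We use softly linear algorithms for polynomial products, divisions and gcds [6].

A *place* $\pi$ is a prime number if $\mathsf R=\mathbb Z$, and a polynomial $X-\alpha$ if $\mathsf R=\mathbb K[X]$. Its residue field is denoted by $\kappa$. A nonzero element of $\mathsf R$ of height $H$ is divisible by at most $H$ places.

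For a monic nonconstant $f\in\mathsf F[Y]$, let $\mathcal O_f$ be the ring of fractions whose denominator is coprime to $f$. A matrix over $\mathcal O_f$ is *integral at $f$*. For a tuple $\boldsymbol\lambda$, the notation $B\equiv0\bmod f^{\boldsymbol\lambda}$ means that column $j$ of $B$ has its entries in $f^{\lambda_j}\mathcal O_f$. We use the same terms over $\kappa$.

**Problem and contribution.**

> **Problem 1: Frobenius form certification**
>
> *Input:*
> - a matrix $A\in\mathsf R^{n\times n}$ of height at most $h$;
> - monic $\sigma_1,\dots,\sigma_n\in\mathsf R[Y]$ of height at most $2nh$, whose degrees sum to $n$;
> - a certificate.
>
> *Task:* check that $\sigma_1,\dots,\sigma_n$ are the invariant factors of $A$.

**Theorem 1.1.** *There is a Monte Carlo algorithm for Problem 1, taking certificates of size $n^2h\,2^{O(\sqrt{\log n})}$, with the following properties.*

1. *If the $\sigma_j$ are the invariant factors of $A$, there is a certificate on which it always returns True.*
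2. *Otherwise, on every certificate, it returns True with probability at most $1/4$.*
3. *Over $\mathbb Z$, it uses $n^2h\,2^{O(\sqrt{\log n})}(\log h)^{O(1)}$ bit operations. Over $\mathbb K[X]$, it uses $n^2h\,2^{O(\sqrt{\log n})}$ operations in $\mathbb K$, provided that $\#\mathbb K\ge(2nh)^{c'}$ for an absolute constant $c'$.*

For a smaller field $\mathbb K$, the verifier makes its random choices in an extension of degree $O(\log(nh))$, at the price of a polylogarithmic factor. No assumption is made on the eigenvalues or Jordan structure of $A$.

**Corollary 1.2.** *The same bounds hold for certifying the minimal polynomial, the characteristic polynomial, similarity or non-similarity of two matrices over $\mathsf F$, and the signature of a symmetric integer matrix.*

Indeed, the prover appends the invariant factors to the certificate. The minimal polynomial is $\sigma_n$. The characteristic polynomial is $\prod_j\sigma_j$, an identity checked at a random place. The signature follows from it by Descartes' rule, as in [11].

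Our second theorem concerns the prover.

**Theorem 1.3.** *Let $\mathsf R=\mathbb K[X]$. Given $A$ and the irreducible factors of its characteristic polynomial over $\mathbb K(X)$, a Las Vegas algorithm computes a certificate as in Theorem 1.1(1) using an expected $(nh)^{O(1)}$ operations in $\mathbb K$.*

Over $\mathbb Z$, the construction needs short lattice vectors, and we claim existence only.

The proof has three parts.

1. As in [8], correctness is reduced to a truncated product with one order per column, together with a determinant condition. Here the product is $(YI-A)P\equiv0\bmod f^{\boldsymbol\lambda}$, and the determinant of $P$ is $1$ by construction (Section 2).
2. The entries of $P$ are quotients of large minors, too long to write down. We assemble $P$ from blocks in a factored form, called *cascades*, which can be applied to a vector quickly (Section 3).
3. We show that these blocks have small cascades for every $A$ (Section 4). Some are exact and are shared by all factors $f$. The others are accurate only modulo a power of $f$, and this truncation keeps their total size essentially quadratic.

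Several ingredients are classical. The matrix $P$ is a local Smith multiplier, close to the Smith massagers of [2]. The preconditioning follows [10]. Trading dimension against degree is the principle behind [9, 12]. Short relations come from Siegel's lemma [16], and our use of a maximal relation-free family is modelled on Ruzsa's covering argument [15].

## 2 Certifying invariant factors

This section describes the certificate and its verification. It relies on the evaluation procedure of Section 3. We start with the criterion being checked.

**Theorem 2.1.** *Suppose that $\sigma_j=\prod_f f^{\lambda_{f,j}}$, where $f$ ranges over pairwise coprime monic nonconstant polynomials, each tuple $\boldsymbol\lambda_f$ is nonnegative and nondecreasing, and $\sum_j\deg\sigma_j=n$. Then the $\sigma_j$ are the invariant factors of $A$ if and only if, for each $f$, there is $P\in\mathrm{GL}_n(\mathcal O_f)$ with*
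$$(YI-A)P\equiv0\bmod f^{\boldsymbol\lambda_f}.$$

*Proof.* For necessity, take the right multiplier in a Smith decomposition.

Conversely, write $(YI-A)P=B\operatorname{diag}(f^{\lambda_{f,j}})$ with $B$ integral at $f$. Then $f^{\sum_j\lambda_{f,j}}$ divides $\det(YI-A)$. By coprimality $\prod_j\sigma_j$ divides this determinant, and equality follows from the degrees. Hence $\det B$ is a unit of $\mathcal O_f$. So $YI-A$ and $\operatorname{diag}(\sigma_j)$ have the same local Smith form at every irreducible factor of every $f$. These are all the irreducible factors of the determinant. ∎

**Definition 2.2.** A *cascade* of length $L$ consists of dimensions $p_t,q_t$ for $0\le t\le L$, with $p_L=0$, and of *steps* $(W_t,N_t,C_t,G_t)$ over $\mathsf R[Y]$ for $0\le t<L$. The matrices $W_t$, $N_t$, $C_t$ have dimensions $p_t\times q_t$, $p_t\times p_{t+1}$, $q_{t+1}\times q_t$. The matrix $G_t$ is $q_t\times q_t$, diagonal and nonsingular.

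Let $H_L$ be the empty $0\times q_L$ matrix, and set
$$H_t=(W_t+N_tH_{t+1}C_t)\,G_t^{-1}.\tag{1}$$
The *value* of the cascade is $H_0$, and its *partial values* are the matrices $N_0\cdots N_{t-1}H_t$. It is *tame at $(f,e)$* if its value, and $f^{7e}$ times each partial value, are integral at $f$.

Let $n_t$ be the largest dimension in step $t$. Let $d_t$ be the largest degree in steps $0,\dots,t$ and $h_t$ the largest height in step $t$, both taken to be at least $1$. The cascade has *format* $(p,q,\delta)$ if $L\le\Lambda$ and, for all $t$,
$$n_t\le p,\qquad q_t\le\Lambda q,\qquad n_td_t\le\Lambda q\delta,\qquad n_th_t\le\Lambda nh.$$

A cascade of this format has size $\lesssim q\delta\cdot nh$. We use the same letter for a cascade and its value.

Next, partition $\{1,\dots,n\}$ into *segments*
$$J=\{j\ge1: b\le n+1-j<2b\},\qquad b=1,2,4,\dots,\quad b\le n.$$
Each segment is an integer interval $(i,n+1-b]$ with at most $b$ elements. Halve it recursively down to singletons. The intervals with at least two elements that occur are its *nodes*. A node $I$ has a left half $I'$ and a right half $I''$.

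Given a factorization as in Theorem 2.1 and a segment $J$, put
$$e_f=\lambda_{f,n+1-b},\qquad\delta_f=e_f\deg f.$$
The dependence on $J$ is left implicit. Call $f$ *active* on $J$ if $e_f>0$. The last $b$ polynomials $\sigma_j$ each have degree at least $\sum_f\delta_f$. Therefore
$$\sum_f\delta_f\le\frac nb,\qquad\sum_f\ \sum_{\text{nodes }I}|I|\,\delta_f\lesssim n.\tag{2}$$

A **certificate** consists of the following data.

- **(C1)** Monic nonconstant $f\in\mathsf R[Y]$ with $\operatorname{ht}(f)\le2h\deg f$, and nonzero, nonnegative, nondecreasing tuples $\boldsymbol\lambda_f$ with $\sum_f\lambda_{f,j}\deg f=\deg\sigma_j$.
- **(C2)** A unit lower triangular $Q\in\mathsf R^{n\times n}$ of height at most $\Lambda h$.
- **(C3)** For each segment $J=(i,n+1-b]$ with an active factor, a cascade $T_J$ of format $(n,b,n/b)$ whose value is $i\times|J|$.
- **(C4)** For each segment, each active $f$ and each node $I$, a cascade $T_{f,I}$ of format $(|I|,|I|,\delta_f)$ whose value is $|I'|\times|I''|$.
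- **(C5)** A nonzero $\Delta\in\mathsf R$ of height at most $\Lambda^3n^2h$.

By (2), its total size is $\lesssim n^2h$. When $f$ is active on $J$, we say that $T_J$ and the $T_{f,I}$ are *attached* to $(f,J)$.

These data define one matrix $P_f$ for each $f$. Set $P_{f,I}=1$ for singletons, and for nodes set
$$P_{f,I}=\begin{bmatrix}\mathrm I&T_{f,I}\\0&\mathrm I\end{bmatrix}\begin{bmatrix}P_{f,I'}&0\\0&P_{f,I''}\end{bmatrix}.\tag{3}$$
If $f$ is active on $J$, the columns of $P_f$ indexed by $J$ are
$$\begin{bmatrix}T_J\\ \mathrm I\\0\end{bmatrix}P_{f,J}.\tag{4}$$
Otherwise they are those of the identity matrix. Thus $P_f$ is always unit upper triangular.

We consider three properties, which make sense over $\mathsf F$ and over residue fields:

- **(a)** all $G_t$ are nonsingular, the $f$ are pairwise coprime, and $\sigma_j=\prod_ff^{\lambda_{f,j}}$;
- **(b)** each cascade attached to $(f,J)$ is tame at $(f,e_f)$;
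- **(c)** $(YI-A)QP_f\equiv0\bmod f^{\boldsymbol\lambda_f}$ for every $f$.

A certificate is *valid* if (a)–(c) hold modulo every place that does not divide $\Delta$.

In the algorithm, the place is drawn from a set of at least $(2nh)^{c'}$ places. Over $\mathbb Z$, these are primes larger than $8$ with $O(\log(2nh))$ bits. Random vectors have independent entries from a fixed $8$-element subset of $\kappa$.

> **Algorithm 1: CertifFrobenius**
>
> *Input:* an instance of Problem 1.
>
> 1. If the certificate does not have the shape (C1)–(C5), return False.
> 2. Draw a place $\pi$. If $\pi\mid\Delta$, return True. Otherwise reduce all data modulo $\pi$, and return False if (a) fails.
> 3. *(Integrality.)* Draw one random row vector $v_T$ for each cascade $T$. For each $(f,J)$ and each attached $T$, call $\mathrm{Apply}(T,v_T,f,e_f)$.
> 4. *(Truncated product.)* Draw $u\in\kappa^{1\times n}$ and compute $a=u(YI-A)Q$. For each segment $J=(i,n+1-b]$ and each active $f$:
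>    - set $z_J\leftarrow a_J+\mathrm{Apply}(T_J,a_{1..i},f,e_f)\bmod f^{e_f}$;
>    - for each node $I$, parents first, set $z_{I''}\leftarrow z_{I''}+\mathrm{Apply}(T_{f,I},z_{I'},f,e_f)$;
>    - if $f^{\lambda_{f,j}}\nmid z_j$ for some $j\in J$, return False.
> 5. Return True.
>
> If any call to Apply returns Fail, return False at once.

**Lemma 2.3.** *Let $y,z,f\in\mathsf R[Y]$, with $z\ne0$ and $f$ monic nonconstant, and let $\lambda\ge0$. Suppose that $\lambda$ and all degrees and heights are $(2nh)^{O(1)}$, and that $y/z\notin f^\lambda\mathcal O_f$. Then, for all but $(2nh)^{O(1)}$ places, $z$ remains nonzero and the reduction of $y/z$ is not in $f^\lambda\mathcal O_f$.*

*Proof.* Put $l=\lambda+\deg z$. Since $f^{\deg z}/z\in\mathcal O_f$, the congruence $y\equiv zf^\lambda w\bmod f^l$ has no solution $w\in\mathsf F[Y]$. It is therefore an inconsistent linear system over $\mathsf R$, of polynomially bounded dimension and height.

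Choose a nonzero minor of largest order in its augmented matrix. At a place that does not divide this minor, the system stays inconsistent, since the rank of the coefficient matrix cannot increase. If $z$ also remains nonzero, membership of the reduced fraction in $f^\lambda\mathcal O_f$ would give a solution. ∎

**Proposition 2.4.** *Algorithm 1 returns True on every valid certificate. It satisfies parts (2) and (3) of Theorem 1.1.*

*Proof.* Suppose that, after reduction, the values of all attached cascades are integral at the corresponding $f$. By Proposition 3.1 and (3)–(4), Step 4 then either fails or computes the entries indexed by $J$ of $u(YI-A)QP_f$ modulo $f^{e_f}$. This precision suffices because $\lambda_{f,j}\le e_f$ on $J$. Under (b), no call fails. Hence valid certificates are always accepted.

*Soundness.* Suppose that the $\sigma_j$ are not the invariant factors and that Step 1 passes. We have $\det(QP_f)=1$. By Theorem 2.1, at least one of the following holds over $\mathsf F$: (a) fails, the value of a cascade attached to some $(f,J)$ is not integral at $f$, or (c) fails.

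This defect persists at all but $(2nh)^{O(1)}$ places. For (a), a common monic factor survives every reduction, and a false identity survives unless $\pi$ divides a fixed nonzero coefficient. For the other two cases, use Lemma 2.3. It applies because, by (1), (3) and (4), the product of all $\det G_t$ in the certificate is a common denominator, and numerators and denominator have polynomially bounded degree and height.

For $c'$ large enough, with probability at least $7/8$ the defect persists and $\pi\nmid\Delta$. Fix such a place. If (a) fails there, Step 2 rejects. If some value $T$ is not integral at $f$, the vectors $v$ for which $vT$ is integral form a proper $\kappa$-subspace, so Step 3 rejects with probability at least $7/8$. Otherwise (c) fails, and the same subspace argument applies to $u$ in Step 4. In all, True is returned with probability at most $1/4$.

*Cost.* Reading and reducing the data takes $\lesssim n^2h$ operations in $\mathbb K$, or that many bit operations times $\log^{O(1)}(nh)$. Testing (a) and computing $a$ take $\lesssim n^2$ operations in $\kappa$.

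Fix a segment and apply Proposition 3.1. The forward phase of Apply does not depend on $f$, so it is run only twice for each cascade. By (2), the forward phases cost
$$\lesssim n^2+\sum_{f,I}(|I|\delta_f)^2\lesssim n^2.$$
Active factors satisfy $\deg f\le\delta_f$, so the backward phases cost
$$\lesssim\sum_f\delta_f\,bn+\sum_{f,I}(|I|\delta_f)^2\lesssim n^2.$$
There are at most $\log_2(2n)$ segments. ∎

## 3 Evaluating a truncated product

We now multiply a vector by the value of a cascade, modulo $f^e$. The diagonal entries of $G_t$ may share factors with $f$, so each division loses some precision. The computation therefore runs from the last step to the first. High precision is then needed only in steps of small dimension.

> **Algorithm 2: Apply**
>
> *Input:* a cascade $T$ over $\kappa[Y]$, a vector $a\in\kappa[Y]^{1\times p_0}$, a monic nonconstant $f$, and $e\ge1$.
>
> *Output:* $aT\bmod f^e$, or Fail.
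>
> 1. *(Forward phase.)* Set $a_0=a$. For $t=0,\dots,L-1$, compute $c_t=a_tW_t$ and $a_{t+1}=a_tN_t$.
> 2. Set $l_0=8e$ and $l_{t+1}=l_t+d_t$. Set $z\leftarrow0\in\kappa[Y]^{1\times q_L}$.
> 3. *(Backward phase.)* For $t=L-1,\dots,0$, compute $x=f^{7e}c_t+zC_t\bmod f^{l_{t+1}}$, and form a new vector $z$ as follows. For the $j$th diagonal entry $g$ of $G_t$:
>    - compute $g_1=\gcd(g,f^{d_t})$, and return Fail if $g_1\nmid x_j$;
>    - set $z_j=(x_j/g_1)(g/g_1)^{-1}\bmod f^{l_t}$.
> 4. If $f^{7e}$ divides $z$, return $z/f^{7e}$. Otherwise return Fail.

**Proposition 3.1.** *If Algorithm 2 does not fail, then $aT$ is integral at $f$ and the output is $aT\bmod f^e$. It does not fail when $T$ is tame at $(f,e)$.*

*Suppose that $T$ is the reduction of a cascade of format $(p,q,\delta)$, with $e\deg f\le\delta$, $\deg a\le\delta$ and $p\deg a\le q\delta\le n$. Then Step 1 uses $\lesssim(q\delta)^2$ operations in $\kappa$, and the other steps use $\lesssim q^2\delta\deg f$.*

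The hypotheses of the cost bound hold for all calls in Algorithm 1.

*Proof.* Put $y_t=f^{7e}a_tH_t$. By (1),
$$y_tG_t=f^{7e}c_t+y_{t+1}C_t.$$
We show by descending induction that, as long as the algorithm has not failed, $y_t$ is integral and $z\equiv y_t\bmod f^{l_t}$. This holds for $t=L$.

Assume it for $t+1$. Then $x\equiv y_tG_t\bmod f^{l_t+d_t}$. Since $\deg g\le d_t$, the quotient $g/g_1$ is coprime to $f$, and $f^{d_t}/g\in\mathcal O_f$. Hence
$$x_j/g-y_{t,j}\in f^{l_t}\mathcal O_f.$$
So $y_{t,j}$ is integral exactly when $g_1\mid x_j$, and in that case the new $z_j$ is correct.

Step 4 tests whether $aT=y_0/f^{7e}$ is integral and returns its residue. If $T$ is tame, then $aT$ and all $y_t$ are integral, so no test fails.

In Step 1, iteration $t$ performs $O(n_t^2)$ operations on polynomials of degree at most $\deg a+(t+1)d_t$. This costs $\lesssim n_t\,q\delta\lesssim(q\delta)^2$. In Step 3, iteration $t$ performs $\lesssim q\min(q,n_t)$ operations on polynomials of degree $\lesssim\delta+d_t\deg f$. This costs
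$$\lesssim q^2\delta+q\,n_td_t\deg f\lesssim q^2\delta\deg f.$$
There are at most $\Lambda$ iterations. ∎

## 4 Constructing the certificate

### 4.1 Context

From now on, the $\sigma_j$ are the invariant factors of $A$, and $f$ ranges over the monic irreducible factors of $\sigma_n$. Thus $\mathcal O_f$ is a discrete valuation ring, and $\lambda_{f,j}$ is the valuation of $\sigma_j$ at $f$.

We first identify matrices that can serve as the values $T_J$ and $T_{f,I}$. We write $B_{[j]}$ for the leading $j\times j$ submatrix of a matrix $B$.

**Lemma 4.1.** *There are a unit upper triangular $U$ and a unit lower triangular $Q$ over $\mathsf R$, of height $O(\log(2n))$, such that $E=U(YI-A)Q$ has the following property. For all $f$ and $j$, the valuation of $\det E_{[j]}$ at $f$ is $\lambda_{f,1}+\dots+\lambda_{f,j}$.*

*Proof.* Call this sum $s$. It is the least valuation of a $j\times j$ minor of $YI-A$, and hence of $E$.

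Regard the free entries of $U$ and $Q$ as indeterminates. The maximal minors of the first $j$ rows of $U$ are linearly independent over any field. Indeed, after specializing these rows to $[\mathrm I\ \ Z]$, they become the minors of $Z$ of all orders, up to sign, and these have disjoint sets of monomials. The same holds for the first $j$ columns of $Q$.

By the Cauchy–Binet formula, $f^{-s}\det E_{[j]}\bmod f$ is therefore a nonzero polynomial of degree at most $2n$ in the indeterminates. There are at most $n^2$ pairs $(f,j)$. By the Schwartz–Zippel lemma, entries drawn from $4n^3$ elements of $\mathsf R$ of height $O(\log(2n))$ succeed with probability at least $1/2$. ∎

For $0\le j<n$, define $Z_j$ and $S_j$, with columns indexed by $(j,n]$, by
$$Z_j=-E_{[j]}^{-1}\,E_{(0,j],(j,n]},\qquad S_j=E\begin{bmatrix}Z_j\\ \mathrm I\end{bmatrix}.$$
The first $j$ rows of $S_j$ vanish, and the others form the Schur complement of $E_{[j]}$.

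The entries of $E_{[j]}^{-1}$, $Z_j$ and $S_j$ are zero or, up to sign, minors of $E$ of orders $j-1$, $j$ and $j+1$, divided by $\det E_{[j]}$. Lemma 4.1 thus shows that
$$f^{\lambda_{f,j}}E_{[j]}^{-1},\qquad Z_j,\qquad f^{-\lambda_{f,j+1}}S_j\qquad\text{are integral at }f.\tag{5}$$
For $j=0$ the first two matrices are empty.

**Lemma 4.2.** *Suppose that, for every segment $J=(i,n+1-b]$ and every active $f$:*

- *$T_J$ consists of the columns of $Z_i$ indexed by $J$;*
- *for each node $I$ with halves $I'=(\alpha,\gamma]$ and $I''=(\gamma,\beta]$, we have $T_{f,I}\equiv(Z_\gamma)_{I',I''}\bmod f^{e_f}\mathcal O_f$.*

*Then property (c) holds over $\mathsf F$.*

*Proof.* All these matrices are integral at $f$, and $\lambda_{f,j}\le e_f$ on $J$. We may therefore assume that the congruences are equalities.

If the first $\alpha$ entries of $Ex$ vanish, then $Ex=S_\alpha x_{(\alpha,n]}$. Apply this to the columns $I''$ of $\left[\begin{smallmatrix}Z_\gamma\\ \mathrm I\end{smallmatrix}\right]$. It gives
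$$(S_\alpha)_{*,I}\begin{bmatrix}\mathrm I&T_{f,I}\\0&\mathrm I\end{bmatrix}=\big[(S_\alpha)_{*,I'}\ \ (S_\gamma)_{*,I''}\big].$$
By induction on $|I|$, column $j$ of $(S_\alpha)_{*,I}P_{f,I}$ is column $j$ of $S_{j-1}$.

By (4), the columns $J$ of $EP_f$ are $(S_i)_{*,J}P_{f,J}$. So column $j$ of $EP_f$ is divisible by $f^{\lambda_{f,j}}$, by (5). On segments where $f$ is not active, the exponents are zero and the columns are polynomial. Multiplying by $U^{-1}$ proves (c). ∎

It remains to find tame cascades of the required formats with these values. Fix an integer $h_*=O(h)$ such that $E$ has type $(1,h_*)$, every $f$ has $\operatorname{ht}(f)\le h_*\deg f$, and $h_*\ge12\log_2(2n)$.

### 4.2 Short relations and compression

We need Siegel's lemma in a form that allows columns of different heights.

**Lemma 4.3.** *Let $[B_1\ B_2]$ be a matrix over $\mathsf R$ with $\nu$ columns, whose heights are bounded by integers $\eta_1,\dots,\eta_\nu\ge0$. Suppose that the vectors $x$ for which $B_1x$ lies in the column space of $B_2$ form an $\mathsf F$-space of dimension at least $\mu\ge1$. Then $B_1x=B_2y$ has a solution over $\mathsf R$ with $x\ne0$ and of height at most*
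$$H=\max_j\eta_j+1+\left\lfloor\frac{\sum_j\eta_j+\nu\log_2(2\nu)}{\mu}\right\rfloor.$$

*Proof.* Keep only a column basis of $B_2$, so that every nonzero solution has $x\ne0$. If $\nu'$ unknowns remain, the system is equivalent to $\rho\le\nu'-\mu$ of its equations.

Over $\mathbb Z$, let unknown $j$ range over $[0,2^{H-\eta_j})$. This gives at least $2^{\nu'H-\sum\eta_j}$ vectors, with at most $(2\nu2^H)^\rho$ images. Since $\mu H>\sum\eta_j+\nu\log_2(2\nu)$, two vectors have the same image. Their difference is a solution.

Over $\mathbb K[X]$, let unknown $j$ have degree less than $H-\eta_j$. There are at least $\nu'H-\sum\eta_j>\rho H$ unknown coefficients, and at most $\rho H$ equations over $\mathbb K$. ∎

Counting produces short relations, but not necessarily a *nonsingular square matrix* of them. The next construction provides one, and also bounds the pole order of its inverse.

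Let $M\in\mathsf R[Y]^{p\times p}$ be nonsingular and $B\in\mathsf R[Y]^{p\times m}$, both of type $(d,\eta)$. Let $\Psi\in\mathsf R[Y]$ be zero or monic; congruence modulo $0$ is equality. Fix bounds $d'\ge d$, $d''\ge0$ and $\eta'\ge\max(\eta,2)$.

A *short relation* for a matrix $V$ with $p$ rows is a pair $(r,w)$ of vectors over $\mathsf R[Y]$, of type $(d',\eta')$, such that
$$Vr\equiv Mw\bmod\Psi,\qquad r\ne0,\qquad\deg r\le d''.$$
We write $\mathbf e_i$ for the unit vectors. For a nonzero vector $u$, let $i(u)$ be the position of its last nonzero entry, and let $u'$ be $u$ with that entry replaced by $0$.

> **Algorithm 3: Compress**
>
> *Input:* $M$, $B$, $\Psi$, the bounds above, and a monic irreducible $f$.
>
> 1. Let $\mathcal U$ be the smallest set that contains the columns of $[\mathrm I\ M\ B]$ and is closed under $u\mapsto u'$.
> 2. Choose a matrix $V$ whose columns form a maximal subset of $\mathcal U$ with no short relation.
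> 3. For each $u\in\mathcal U$, choose $g_u\neq0$, $r_u$, $w_u$ such that
> $$g_uu\equiv Vr_u+Mw_u\bmod\Psi.\tag{6}$$
>    - If $u$ is column $l$ of $V$, take $(g_u,r_u,w_u)=(1,\mathbf e_l,0)$.
>    - If $u=0$, take $(1,0,0)$. If $u=M\mathbf e_j$, take $(1,0,\mathbf e_j)$.
>    - Otherwise, use a short relation for $[V\ u]$.
> 4. For each nonzero $u\in\mathcal U$, with $i=i(u)$, set
> $$\rho_u=g_{u'}g_{\mathbf e_i}r_u-g_ug_{\mathbf e_i}r_{u'}-u_i\,g_ug_{u'}r_{\mathbf e_i}.$$
>    Define $\xi_u$ by the same formula with $w$ in place of $r$.
> 5. Choose among the $\rho_u$ a basis of their $\mathcal O_f$-span. Let $D$ have these columns, and let $N$ have the corresponding columns $-\xi_u$.
> 6. With $u$ running through the columns of $B$, set $G=\operatorname{diag}(g_u)$, $C=[r_u]$ and $W=[w_u]$. Return $V,W,N,C,G,D$.

**Proposition 4.4.** *Suppose that every $p\times(s+1)$ matrix of type $(d,\eta)$ has a short relation. Then $V$ has at most $s$ columns, all returned matrices have type $(4d',5\eta')$, the matrices $G$ and $D$ are square and nonsingular, and*
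$$BG\equiv VC+MW,\qquad VD\equiv MN\pmod\Psi.\tag{7}$$
*If $f^eM^{-1}$ is integral at $f$, with $e\ge0$, and $v=\lfloor d''/\deg f\rfloor$, then $f^vG^{-1}$ and $f^{3v+e}D^{-1}$ are integral at $f$.*

*Proof.* By hypothesis, $V$ has $s'\le s$ columns. The zero vector and the columns of $M$ each have a short relation, so none of them is a column of $V$. The cases in Step 3 are thus disjoint.

In the last case, $[V\ u]$ has a short relation by maximality. Its coefficient on $u$ is nonzero, since $V$ has no short relation. So (6) can be satisfied with data of type $(d',\eta')$ and with $\deg g_u\le d''$. In particular, every $g_u$ has valuation at most $v$ at $f$.

Combining (6) for $u$, $u'$ and $\mathbf e_i$ with the identity $u=u'+u_i\mathbf e_i$ gives $V\rho_u+M\xi_u\equiv0$. The vectors $\rho_u$ and $\xi_u$ have degree at most $3d'+d$ and height at most $3\eta'+\eta+2$. This proves (7) and the type bounds. Step 5 is possible because, over a discrete valuation ring, every finite generating set of a free module contains a basis.

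It remains to study $D$. An exponent $e$ as in the statement always exists, since $M$ is nonsingular. Put
$$\theta(u)=r_u/g_u,\qquad\Theta=[\theta(\mathbf e_1)\ \cdots\ \theta(\mathbf e_p)].$$
Let $\mathcal L$ be the $\mathcal O_f$-span of the vectors
$$\theta(u)-\theta(u')-u_i\,\theta(\mathbf e_i)=\frac{\rho_u}{g_ug_{u'}g_{\mathbf e_i}}.$$
Since $\theta(0)=0$, induction on the number of nonzero entries gives
$$\theta(u)-\Theta u\in\mathcal L\qquad\text{for all }u\in\mathcal U.\tag{8}$$

For a column $u$ of $M$ we have $\theta(u)=0$. So the columns of $\Theta M$ lie in $\mathcal L$, and hence so do those of $f^e\Theta=(\Theta M)(f^eM^{-1})$.

For column $l$ of $V$ we have $\theta(u)=\mathbf e_l$. Multiplying (8) by $f^e$ now gives $f^e\mathbf e_l\in\mathcal L$.

Finally, $f^{3v}\mathcal L$ is contained in the span of the $\rho_u$. That span therefore contains $f^{3v+e}\mathcal O_f^{s'}$. Thus $D$ is square and nonsingular, and $f^{3v+e}D^{-1}$ is integral. ∎

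### 4.3 Construction and size bound

Set $\ell=\lceil\sqrt{\log_2(2n)}\,\rceil$ and $k=3\cdot2^\ell$, so that $6\le k\le12n$.

We first compress exactly. Each step divides the dimension by about $k$ and multiplies both degree and height by $O(k)$. The size of the matrix to be inverted thus grows by only a constant factor per step.

**Lemma 4.5.** *Let $M$ be a nonsingular $p\times p$ matrix and $B$ a $p\times m$ matrix, with $1\le p,m\le n$. Suppose that both have type $(d,\eta)$, for positive integers with $2^\eta\ge4pkd$. Then $M^{-1}B$ is the value of a cascade of length at most $\ell$ such that:*

- *step $t$ has dimensions at most $\max(p,m)(3/k)^t$ and type $\big((25k)^{t+1}d,\ (25k)^{t+1}\eta\big)$;*
- *every $q_t$ is at most $km$;*
- *every partial value is $M^{-1}$ times a polynomial matrix.*

*Proof.* Put $s=\lfloor2p/k\rfloor$, so that $s+1\le p$ and $(s+1)k>2p$. Let $V$ be $p\times(s+1)$ of type $(d,\eta)$.

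Consider $Vr=Mw$ with $r$ and $w$ of degree less than $kd$. This is a linear system over $\mathsf R$ with $\nu=(p+s+1)kd\le2pkd$ unknowns and $p(k+1)d$ equations. Its solution space has dimension at least $pd$, and $r$ determines $w$. Lemma 4.3 with $\mu=pd$ gives a solution with $r\ne0$ whose coefficients have height at most $\eta+1+4k\eta$. As polynomial vectors, $r$ and $w$ have type $(kd,5k\eta)$.

So Proposition 4.4 applies with $\Psi=0$, $d'=d''=kd$, $\eta'=5k\eta$ and any $f$. Its output has type $(25kd,25k\eta)$. We use it to define the first step of the cascade and a smaller instance $(M_1,B_1)$.

*Case $p\le km$.* By (7), $M^{-1}B=(W+ND^{-1}C)G^{-1}$. Take the step $(W,N,C,G)$, with $M_1=D$ and $B_1=\mathrm I$.

*Case $p>km$.* Set
$$M_1=\begin{bmatrix}D&-C\\0&G\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\ \mathrm I_m\end{bmatrix}.$$
Then (7) reads $M[N\ W]=[V\ B]M_1$, so $M^{-1}B=[N\ W]M_1^{-1}B_1$. Take the step $(0,[N\ W],\mathrm I,\mathrm I)$.

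In both cases $M_1$ is nonsingular of dimension at most $3p/k$, and $B_1$ has no more columns than rows. The product $pd$ is multiplied by at most $75$, while $\eta$ is multiplied by $25k$. The hypothesis therefore persists, and we iterate. The dimension reaches $0$ within $\ell$ steps, since $n2^{-\ell^2}<1$.

The number of columns stays equal to $m$ until the first case occurs. From then on, all dimensions are at most $km$.

In both cases, the step satisfies $M_tN_t=V_tM_{t+1}$ for a polynomial matrix $V_t$. Since $H_t=M_t^{-1}B_t$, we obtain
$$N_0\cdots N_{t-1}H_t=M^{-1}V_0\cdots V_{t-1}B_t.\qquad∎$$

This lemma allows size about $n^2h$ for a block of any $Z_\gamma$, which we cannot afford for every node. Modulo a power of $f$, however, the dimension can be reduced while the degree stays proportional to the required precision.

**Lemma 4.6.** *Let $f$ be an irreducible factor of $\sigma_n$. Let $e,m\ge1$ and $\delta=e\deg f$ satisfy $m\delta\le n$. Let $M$ be nonsingular of dimension $p\le n$, with $f^eM^{-1}$ integral at $f$. Let $B$ have $p$ rows and at most $m$ columns, and suppose that $M$ and $B$ have type $(1,h_*)$.*

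*Let $Z$ consist of at most $m$ rows of $M^{-1}B$, and suppose that $Z$ is integral at $f$. Then there is a cascade of format $(m,m,\delta)$, tame at $(f,e)$, whose value is congruent to $Z$ modulo $f^e\mathcal O_f$.*

*Proof.* Put $\Psi=f^{11e}$, and let $V$ be $p\times(m+1)$ of type $(1,h_*)$. Consider the equation
$$f^eVx=Mw+f^{11e}y,\qquad\deg x<\delta,\quad\deg w<11\delta,\quad\deg y\le0.\tag{9}$$

Over $\mathsf F$, every $x$ extends to a solution. Indeed, take for $w$ the residue modulo $\Psi$ of the integral vector $f^eM^{-1}Vx$. Then $f^eVx-Mw$ is a multiple of $\Psi$ of degree at most $11\delta$. So Lemma 4.3 applies with $\mu=(m+1)\delta$. The columns of the system are as follows.

| Unknown | Number of columns | Height bound |
|---|---|---|
| $x$ | $(m+1)\delta$ | $(\delta+1)h_*$ |
| $w$ | $11p\delta$ | $h_*$ |
| $y$ | $p$ | $11\delta h_*$ |

There are $\nu\le14n^2$ columns, so $\log_2(2\nu)\le h_*$. We obtain a solution with $x\ne0$ whose coefficients have height at most
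$$11\delta h_*+1+(\delta+2)h_*+\frac{34p\,h_*}{m+1}=O(nh/m),$$
where we used $\delta\le n/m$. Thus $(f^ex,w)$ is a short relation for $V$, with $d'=11\delta$, $d''=2\delta$, and an integer $\eta'=O(nh/m)$ which we take to be at least $h_*$.

Apply Proposition 4.4 with $s=m$ and $v=2e$. The output has type $(44\delta,5\eta')$, the dimension of $D$ is at most $m$, and $f^{2e}G^{-1}$ and $f^{7e}D^{-1}$ are integral. Write (7) as
$$BG=VC+MW+\Psi K_1,\qquad VD=MN+\Psi K_2,$$
with polynomial matrices $K_1,K_2$. Eliminating $V$ gives
$$M^{-1}B-(W+ND^{-1}C)G^{-1}=\Psi\,M^{-1}(K_1+K_2D^{-1}C)\,G^{-1}.$$
The right-hand side has valuation at least $11e-e-7e-2e=e$.

Let $W'$ and $N'$ be the rows of $W$ and $N$ corresponding to $Z$. Take $(W',N',C,G)$ as the first step. If $D$ is not empty, follow it by the cascade of Lemma 4.5 for $D^{-1}$. That lemma applies because $4mk\cdot44\delta\le2112n^2\le2^{h_*}$.

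The value of the resulting cascade is congruent to $Z$ modulo $f^e$, and is therefore integral. Each later partial value is $N'D^{-1}$ times a polynomial matrix. So the cascade is tame at $(f,e)$.

Its length is at most $\ell+1$ and its dimensions are at most $m$. By Lemma 4.5,
$$n_td_t\le25k\,75^\ell\cdot44m\delta,\qquad n_th_t\le25k\,75^\ell\cdot5m\eta'.$$
Since $k\,75^\ell=2^{O(\ell)}$ and $m\eta'=O(nh)$, it has format $(m,m,\delta)$ when $c$ is large enough. ∎

**Proposition 4.7.** *The invariant factors of every $A$ have a valid certificate.*

*Proof.* Use the irreducible factors and their exponents for (C1), and the matrix $Q$ of Lemma 4.1 for (C2). Fix a segment $J=(i,n+1-b]$ with an active factor.

For $T_J$, apply Lemma 4.5 to $M=E_{[i]}$ and $B=-E_{(0,i],J}$, of type $(1,h_*)$. If $i=0$, take the cascade of length $0$. The result has format $(n,b,n/b)$. By (5) and $\lambda_{f,i}\le e_f$, it is tame at $(f,e_f)$ for every active $f$.

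For $T_{f,I}$, where $I'=(\alpha,\gamma]$, apply Lemma 4.6 with
$$M=E_{[\gamma]},\quad B=-E_{(0,\gamma],I''},\quad Z=(Z_\gamma)_{I',I''},\quad m=|I|,\quad e=e_f.$$
Its hypotheses follow from (2), (5) and $\lambda_{f,\gamma}\le e_f$.

By Lemma 4.2, properties (a)–(c) hold over $\mathsf F$. It remains to choose $\Delta$.

For a cascade attached to $(f,J)$, write $\prod_t\det G_t=f^a\Gamma$, with $\Gamma\in\mathsf R[Y]$ coprime to $f$. Let $\Delta$ be the product of all these resultants $\operatorname{Res}(f,\Gamma)$ and of the resultants of all pairs of distinct factors. Then $\Delta\ne0$.

The format bounds and Mignotte's bound [6] give $\deg\Gamma\le\Lambda^2n$ and $\operatorname{ht}(\Gamma)\le2\Lambda^2nh$. Hence
$$\operatorname{ht}\operatorname{Res}(f,\Gamma)\le\deg f\cdot\operatorname{ht}(\Gamma)+\deg\Gamma\cdot\operatorname{ht}(f)\le4\Lambda^2nh\deg f.$$
At most $b$ cascades are attached to $(f,J)$, so by (2) each segment contributes at most $4\Lambda^2n^2h$ to the height of $\Delta$. The pairs of factors contribute at most $2n^2h$. Thus (C5) holds.

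Let $\pi\nmid\Delta$. Modulo $\pi$, the factors remain pairwise coprime and each $\Gamma$ remains coprime to its $f$. So (a) persists.

Properties (b) and (c) are statements of the form $y/(f^az)\in f^\lambda\mathcal O_f$, where $y\in\mathsf R[Y]$, $\lambda\ge0$, and $z$ is a product of polynomials $\Gamma$ associated with $f$. Such a statement means that the monic polynomial $f^{a+\lambda}$ divides $y$ in $\mathsf R[Y]$. This divisibility persists modulo $\pi$, where $z$ is still coprime to $f$. So (b) and (c) persist too. ∎

Propositions 2.4 and 4.7 prove Theorem 1.1.

*Proof of Theorem 1.3.* The exponents $\lambda_{f,j}$ follow from the ranks over $\mathbb K(X)$ of the matrices $f(A)^l$, for $l\le n$. The matrices $U$ and $Q$ are drawn at random until the minors of Lemma 4.1 have the required valuations. The expected number of trials is at most $2$.

There are polynomially many calls to Algorithm 3, each with a set $\mathcal U$ of polynomial size. Over $\mathbb K[X]$, finding a short relation, or deciding that there is none, is a linear algebra problem over $\mathbb K$ of polynomial size. So $V$ can be built greedily.

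For Step 5, use fraction-free elimination with full pivoting, always taking a pivot of least valuation at $f$. This finds a maximal minor of least valuation, and by Cramer's rule its columns form a basis of the span. The remaining operations are products, divisions and resultants of polynomials of polynomial size. ∎

## 5 Perspectives

The main question left open is the cost of the prover over $\mathbb Z$. The only step of the construction that resists polynomial time is the search for short relations. Polynomial-time lattice reduction loses a number of bits nearly proportional to the lattice rank, which exceeds our height bounds when $A$ has small entries. Over $\mathbb K[X]$ the prover runs in polynomial time, but its overhead is not negligible as it is in [8]. There, the short relations are kernel vectors of univariate polynomial matrices, so approximant basis algorithms should lower the exponent.

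The factor $2^{O(\sqrt{\log n})}$ balances the size of one compression step against a constant loss at each step. We have not tried to make the constants practical. A compression whose losses do not accumulate would give a certificate of softly linear size.

Finally, our bounds are relative to the dense size of $A$. They do not address the question of unconditional non-interactive certificates for sparse matrices, which is also raised in [4].

## References

[1] A. Amanov, M. van den Berg, J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

[2] S. Birmpilis, G. Labahn, A. Storjohann. A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix. *J. Symbolic Comput.* 116, 2023.

[3] J.-G. Dumas. Proof-of-work certificates that can be efficiently computed in the cloud. arXiv:1806.11293, 2018.

[4] J.-G. Dumas, E. Kaltofen. Essentially optimal interactive certificates in linear algebra. *ISSAC 2014*, 146–153.

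[5] R. Freivalds. Fast probabilistic algorithms. *MFCS 1979*, LNCS 74, 57–69.

[6] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, third edition. Cambridge University Press, 2013.

[7] M. Giesbrecht. Nearly optimal algorithms for canonical matrix forms. *SIAM J. Comput.* 24, 1995.

[8] P. Giorgi, V. Neiger. Certification of minimal approximant bases. *ISSAC 2018*. arXiv:1802.01920.

[9] C.-P. Jeannerod, G. Villard. Essentially optimal computation of the inverse of generic polynomial matrices. *J. Complexity* 21, 2005.

[10] E. Kaltofen, M. S. Krishnamoorthy, B. D. Saunders. Parallel algorithms for matrix normal forms. *Linear Algebra Appl.* 136, 1990.

[11] E. Kaltofen, M. Nehring, B. D. Saunders. Quadratic-time certificates in linear algebra. *ISSAC 2011*.

[12] E. Kaltofen, G. Villard. On the complexity of computing determinants. *Comput. Complexity* 13, 2005.

[13] D. Lucas, V. Neiger, C. Pernet, D. S. Roche, J. Rosenkilde. Verification protocols with sub-linear communication for polynomial matrix operations. *J. Symbolic Comput.* 105, 2021. arXiv:1807.01272.

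[14] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[15] I. Z. Ruzsa. An analog of Freiman's theorem in groups. *Astérisque* 258, 1999.

[16] C. L. Siegel. Über einige Anwendungen diophantischer Approximationen. *Abh. Preuss. Akad. Wiss.*, 1929.

[17] G. Villard. On computing the determinant over a ring. arXiv:2611.07786, 2026.
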